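# Limits of Loss Weighting across Convex Denoising Tasks under Symmetric Noise: Inpainting Bounds and a Sharp Rank Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven loss weighting (DLW) scheme of Rui, Cao, Zhao, Meng and Ng trains a network to predict a pixelwise fidelity weight, and shares this weight among denoising models with different regularizers. Its theory compares the trained network with the best network in a class, but leaves open how good the best one can be. In this work, we estimate the oracle risk, which is the error of the best weight chosen with knowledge of the clean image. No network can do better. For convex Lipschitz regularizers and noise with independent symmetric signs, we bound this risk on both sides by the optimality gap of an inpainting problem. The lower bound reveals a random half of the clean pixels. The upper bound reveals any smaller fraction, and has an extra term that vanishes as the largest allowed weight grows. We then consider large incoherent random tensors of relative multilinear rank $\rho$, denoised by the nuclear norms of $T$ unfoldings. With suitable trade-off parameters, one oracle weight makes all $T$ errors arbitrarily small if $\rho<1-2^{-1/(T+1)}$. Above this threshold, the average error is bounded away from zero for all weights and all trade-off parameters. As a consequence, we construct a source and a target model that can each be made nearly exact, although no weight function serves both.

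**Key words.** Data fidelity term, heterogeneous tasks, lower bounds, inpainting, phase transition.

## 1. Introduction

Let $Y=X+N$ be a noisy observation of a clean image $X\in\mathbb R^M$. A weighted variational model with regularizer $R_t$ returns
$$
\hat X_t(W)=\arg\min_Z\ \tfrac12\|W\odot(Y-Z)\|^2+R_t(Z),\qquad t=1,\dots,T. \tag{1.1}
$$
In the DLW scheme [17], a network $h$ predicts one weight $W=h(Y)$ for all $T$ source models. It is trained to minimize their average error and is then applied to target models with other regularizers. The weight has as many entries as the image, so it might seem able to steer (1.1) to any desired output. However, it cannot change the sign of a residual, and it must work for several models at once. We ask how much these two restrictions cost.

Earlier work on the effect of the weight falls into three groups. a) Spatially varying weights can be obtained as multipliers of local constraints [2, 6], and parameter maps can be predicted by networks [11, 17]. These works provide selection rules. b) The set of attainable outputs is known in special cases. Gilstein and Leamer [9] describe it for linear regression. Hintermüller, Papafitsoros and Rautenberg [10] study one-dimensional total variation in the continuum. They show that a weighted fidelity recovers only constants exactly, and recovers piecewise constant functions in a limit. c) Transfer between models has been bounded from above. Rui et al. bound the excess target risk by a statistical term plus a model discrepancy [17, Theorems 2.9 and 2.10]. For several models, their bound uses a linearization of (1.1). Liao, Shen and Xu [14] bound the transfer error of a hyperparameter predictor by its source error plus two discrepancies.

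In summary, these results do not estimate the smallest risk that weighting can reach for a given image and given general regularizers. We address this question by comparing (1.1) with inpainting. The starting point is a fact from Lawrence's theory of lopsided sets [13]: a convex set meets as many closed orthants as coordinate subspaces. In our problem the orthant comes from the signs of the noise, and the subspace comes from a mask.

Our contributions are as follows.

1. For convex Lipschitz regularizers and noise with independent symmetric signs, we bound the oracle risk from below and above by inpainting gaps (Theorem 2.7). The bounds concern the exact solutions of (1.1), and their constants depend on neither $M$ nor $T$.
2. For nuclear norms of unfoldings of an incoherent random tensor, we find the sharp asymptotic rank threshold for a shared oracle weight (Theorem 3.3). For equal relative ranks, it is about $0.293$ for one model, $0.206$ for two and $0.159$ for three.
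3. Between the first two thresholds, we construct an example in which the training and generalization errors of [17] cannot both be small, however much the class of networks is enlarged (Theorem 3.4).

Sec. 2 presents the general bounds, and Sec. 3 applies them. Sec. 4 concludes. The proofs are in Appendices A and B.

## 2. Theoretical analysis

### 2.1. Notations

The $i$-th element of an image $Z$ is $Z(i)$. Products $\odot$, squares, absolute values and inequalities of images are elementwise. The Euclidean or Frobenius norm is $\|\cdot\|$. For matrices, $\|\cdot\|_{op}$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ are the operator norm, the nuclear norm and the largest absolute entry.

For a tuple $d=(d_1,\dots,d_T)$ of images, put
$$
\bar d=\frac1T\sum_t d_t,\qquad |d|(i)=\Big(\frac1T\sum_t d_t(i)^2\Big)^{1/2},\qquad \|d\|=\Big(\frac1T\sum_t\|d_t\|^2\Big)^{1/2}.
$$
The random mask $\Omega_p$ contains each pixel independently with probability $p$, and is independent of $(X,N)$.

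### 2.2. Oracle risk and inpainting gap

**Assumption 2.1.** Each $R_t:\mathbb R^M\to\mathbb R$ is convex and $L\sqrt M$-Lipschitz, with $L>0$.

**Assumption 2.2.** $N=S\odot|N|$, where $S$ is uniform on $\{\pm1\}^M$ and independent of $(X,|N|)$. Moreover, $\sigma^2:=\mathbb E\|N\|^2/M$ is finite.

The law of $X$ is arbitrary, and $X$ may be a fixed image. Assumption 2.2 includes independent Gaussian noise with spatially varying or signal-dependent variances.

As in [17], weights lie in $[\varepsilon,B_w]^M$ with $0<\varepsilon\le B_w$. Let $e(W)$ be the tuple of errors $e_t=\hat X_t(W)-X$. The *oracle risk* is
$$
\mathbf R^*(\varepsilon,B_w):=\frac1M\,\mathbb E\min_{W\in[\varepsilon,B_w]^M}\|e(W)\|^2 .
$$
Every weight function $h$ with values in $[\varepsilon,B_w]^M$ has average mean squared error at least $\mathbf R^*$. If $X$ is fixed, some $h$ attains $\mathbf R^*$: the error is continuous in $(W,Y)$, so a minimizing weight can be chosen as a measurable function of $Y$.

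**Definition 2.3 (Inpainting gap).** A tuple $d$ is *admissible* if $|d|\le|N|$. For $a\ge0$, let
$$
\Phi(d)=\frac1T\sum_t\big[R_t(X+d_t)-R_t(X)\big],\qquad f_a(d)=a\langle N,\bar d\rangle-\Phi(d).
$$
The inpainting gap at sampling rate $p$ is
$$
\mathbf J_a(p):=\frac1M\,\mathbb E\max\{f_a(d):\ d\text{ admissible},\ \bar d=0\text{ on }\Omega_p\}.
$$

For $T=1$, the clean pixels in $\Omega_p$ are held fixed, and each other pixel may move by its noise magnitude. Then $\mathbf J_0(p)$ measures how much the regularizer can be decreased. The term with $a>0$ also detects directions in which the regularizer is nearly flat. For $T>1$, only the mean of the $T$ images is fixed on the mask, so the regularizers combine by infimal convolution. No weight appears in this definition.

### 2.3. Oracle risk estimation

We first remove the weight from the problem. Define the one-sided gap
$$
\Gamma_a:=\max\{f_a(d):\ d\text{ admissible},\ S\odot\bar d\ge0\}.
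$$

**Lemma 2.4.** *Suppose that Assumption 2.1 holds, and fix $X$ and $N$.*

*(i) For every $W\in[\varepsilon,B_w]^M$ and $0\le a\le\varepsilon^2$, we have $\Gamma_a\le(4L\sqrt M+a\|N\|)\,\|e(W)\|$.*

*(ii) Some $W\in[\varepsilon,B_w]^M$ satisfies $\|e(W)\|^2\le 4\varepsilon^{-2}\big(\Gamma_{\varepsilon^2}+L^2M/B_w^2\big)$.*

Next, we exchange random signs for a random mask. The following lemma is the counting fact from Sec. 1, applied to superlevel sets, and we do not claim it as new. The same mechanism underlies the unique sink orientations of convex programs [8].

**Lemma 2.5.** *Let $f$ be continuous and concave on a compact convex set $C$, and let $l_1,\dots,l_m$ be linear functionals. Let $s\in\{\pm1\}^m$ and $\Omega\subset\{1,\dots,m\}$ be uniformly distributed. With $\max\emptyset=-\infty$, the variables*
$$
\max\{f(z):z\in C,\ s_il_i(z)\ge0\ \forall i\}\quad\text{and}\quad\max\{f(z):z\in C,\ l_i(z)=0\ \forall i\in\Omega\}
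$$
*have the same distribution.*

Lemma 2.5 does not apply directly to $\Gamma_a$ when $a>0$, because the objective also depends on the signs. We separate the two roles of the signs by setting aside a small random fraction of the pixels.

**Lemma 2.6.** *Suppose that Assumptions 2.1 and 2.2 hold. For $a\ge0$ and $0\le p<1/2$,*
$$
M\,\mathbf J_a(1/2)\ \le\ \mathbb E\,\Gamma_a\ \le\ M\,\mathbf J_{a/(1-2p)}(p).
$$

Lemmas 2.4 and 2.6 give the main estimate.

**Theorem 2.7 (Oracle risk).** *Suppose that Assumptions 2.1 and 2.2 hold. For $0\le a\le\varepsilon^2$ and $0\le p<1/2$,*
$$
\left(\frac{\mathbf J_a(1/2)}{4L+a\sigma}\right)^2\ \le\ \mathbf R^*(\varepsilon,B_w)\ \le\ \frac4{\varepsilon^2}\left(\mathbf J_{\varepsilon^2/(1-2p)}(p)+\frac{L^2}{B_w^2}\right). \tag{2.1}
$$

With $a=0$, the lower bound does not depend on the range of the weights. Thus a positive gap at sampling rate $1/2$ gives an error floor for every network. Conversely, if the gap on the right vanishes at some rate below $1/2$, oracle weights with large $B_w$ remove almost all of the noise.

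**Remark 2.8.** Both powers of the gap in (2.1) occur. Let $T=1$, $X=0$, $|N|\equiv1$, $\varepsilon=1$, $a\le2$ and $0<\delta<1$. The following examples decouple over pixels.

- For $R(Z)=2\sum_i|Z(i)-\delta|$, we have $\mathbf J_a(p)=2(1-p)\delta$ and $\delta^2/2\le\mathbf R^*\le\delta^2$.
- For $R(Z)=2\sum_{i>\delta M}|Z(i)|$ with $\delta M$ an integer, we have $\mathbf J_a(p)=a(1-p)\delta$ and $\mathbf R^*=\delta$.

If zero weights are allowed and we ask only whether $X$ is a minimizer, the comparison becomes an identity.

**Proposition 2.9.** *Suppose that Assumptions 2.1 and 2.2 hold, and that $N$ almost surely has no zero element. The following events have the same probability.*

*(a) For some $W\ge0$, the clean image minimizes all $T$ objectives in (1.1).*

*(b) The zero tuple minimizes $\Phi$ among all tuples with $\bar d=0$ on $\Omega_{1/2}$.*

For $T=1$, event (b) says that $X$ solves the noise-free inpainting problem $\min\{R_1(Z):Z=X\text{ on }\Omega_{1/2}\}$.

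## 3. Applications

### 3.1. Setting of source models

We now regard images as arrays of size $n_1\times\dots\times n_k$, and put $m_t=M/n_t$. Let $Z_{(t)}\in\mathbb R^{n_t\times m_t}$ be the mode-$t$ unfolding. The source models are
$$
R_t(Z)=\tau_t\sqrt{m_t}\,\|Z_{(t)}\|_*,\qquad t=1,\dots,T\le k, \tag{3.1}
$$
with trade-off parameters $\tau_t>0$. They satisfy Assumption 2.1 with $L=\max_t\tau_t$. The spectral mode of a hyperspectral image gives the model DLW-NN of [17].

**Assumption 3.1.** The numbers $k$, $T$, $\nu>0$ and $\rho_1,\dots,\rho_k\in(0,1]$ are fixed, with $\rho_t<1$ for $t\le T$. As $M\to\infty$, the following hold.

1. $n_t/m_t\to0$ for $t\le T$.
2. Each $P_t$ is a deterministic orthogonal projection on $\mathbb R^{n_t}$ with $\|P_t-\rho_tI\|_{\max}\to0$.
3. $X=\theta^{-1/2}\Pi g$, where $\Pi=P_1\otimes\dots\otimes P_k$, $\theta=\prod_{t\le k}\rho_t$, and $g$ is standard Gaussian.
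4. $N$ is independent of $g$. Its elements are independent and symmetric, with fourth moments at most $\nu^4$ and densities at most $\nu$.

Thus $X$ is a Tucker tensor with a Gaussian core, relative ranks tending to $\rho_t$, and mean power tending to one. Condition 2 is an incoherence condition. It holds for typical random subspaces of dimension $\lfloor\rho_tn_t\rfloor$ as $n_t\to\infty$.

### 3.2. Rank threshold estimation

Define
$$
\rho=\max_{t\le T}\rho_t,\qquad \omega=\prod_{t\le T}(1-\rho_t),\qquad p_c=1-(1-\rho)\,\omega .
$$

**Lemma 3.2.** *Suppose that Assumption 3.1 holds, and consider the models (3.1).*

*(i) If $p_c<p<1$ and $\tau_t=\rho_t^{-1/2}$, then $\mathbf J_a(p)\to0$ for some fixed $a>0$.*

*(ii) If $p_c>1/2$, there is $c>0$ such that, for all large $M$ and all $\tau_t>0$, we have $\mathbf J_0(1/2)\ge c\max_t\tau_t$.*

The infimal convolution of these regularizers is a weighted version of the latent norm of Tomioka and Suzuki [18]. For $T=1$, the value $p_c=2\rho-\rho^2$ agrees with the curve for matrix recovery from Gaussian measurements [7] at vanishing aspect ratio.

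**Theorem 3.3 (Sharp threshold for a shared weight).** *Suppose that Assumption 3.1 holds, and consider the models (3.1).*

*(i) If $(1-\rho)\omega>1/2$ and $\tau_t=\rho_t^{-1/2}$, there are $\varepsilon,C>0$ such that, for every $B_w\ge\varepsilon$,*
$$
\limsup_{M\to\infty}\mathbf R^*(\varepsilon,B_w)\le C/B_w^2 .
$$

*(ii) If $(1-\rho)\omega<1/2$, there is $c>0$ such that, for all large $M$,*
$$
\mathbf R^*(\varepsilon,B_w)\ge c\qquad\text{for all }\ 0<\varepsilon\le B_w\ \text{ and all }\ \tau_1,\dots,\tau_T>0 .
$$

For equal relative ranks, the threshold is $\rho=1-2^{-1/(T+1)}$. It depends on neither the level nor the shape of the noise, although the constants do. Each additional model strictly narrows the range of ranks that one weight can handle.

### 3.3. Model generalization analysis

Let $\mathbf R_{tr}(h)$ and $\mathbf R_{te}(h)$ be the mean squared errors of a source and a target model with weight $h(Y)$. For a class $\mathcal H$ and a trained $\hat h\in\mathcal H$, the training and generalization errors of [17] are
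$$
\mathbf E_{tr}=\mathbf R_{tr}(\hat h)-\inf_{\mathcal H}\mathbf R_{tr},\qquad \mathbf E_g=\mathbf R_{te}(\hat h)-\inf_{\mathcal H}\mathbf R_{te}.
$$
The relative rank $1/4$ lies between the thresholds for two models and for one. This gives the following example.

**Theorem 3.4 (Generalization error).** *Consider $n\times n\times n$ images with independent uniform noise on $[-1,1]$. Let the source regularizer be $2n\|Z_{(1)}\|_*$ and the target regularizer be $2n\|Z_{(2)}\|_*$. There are absolute constants $c,\varepsilon>0$ with the following property. For every $\eta>0$ there are $B_d,B_w$ such that, for all large $n$, some fixed clean image $X$ satisfies $X,Y\in[-B_d,B_d]^M$ and:*

*(i) there are weight functions $h_1,h_2$ with values in $[\varepsilon,B_w]^M$ such that $\mathbf R_{tr}(h_1)\le\eta$ and $\mathbf R_{te}(h_2)\le\eta$;*

*(ii) every weight function $h$ with values in $[\varepsilon,B_w]^M$ has $\mathbf R_{tr}(h)+\mathbf R_{te}(h)\ge c$.*

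*Hence $\mathbf E_{tr}+\mathbf E_g\ge c-2\eta$ for every class of such functions that contains $h_1$ and $h_2$, and for every training method.*

For $\mathcal H=\{h_1,h_2\}$, the training error and the statistical terms of [17, Theorem 2.10] tend to zero as the training set grows. The model discrepancy term in that theorem therefore cannot be dropped, or replaced by a term that vanishes with the sample size or the image size.

### 3.4. Discussions

Theorem 2.7 also applies to the total variation models of [17]. Let $R(Z)=\lambda\sum_{i\sim j}|Z(i)-Z(j)|$, summed over the edges of a graph with degrees between $1$ and $d_{\max}$. Then $L=\lambda d_{\max}$.

Put $\mu(i)=\min_{j\sim i}(X(i)-X(j))_+$. Pixels with $\mu(i)>0$ are strict local maxima, so no two of them are adjacent. Lowering each pixel outside the mask by $\min\{\mu(i),|N(i)|\}$ decreases $R$ by at least $\lambda$ times the sum of these amounts. Under Assumption 2.2, it follows that
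$$
\mathbf R^*\ge\Big(\frac1{8d_{\max}M}\sum_i\mathbb E\min\{\mu(i),|N(i)|\}\Big)^2
$$
for every $\lambda>0$ and every range of weights. Thus fine texture gives an error floor that no weight function removes.

## 4. Conclusions

For convex Lipschitz regularizers and noise with independent symmetric signs, the best risk attainable by loss weighting is controlled on both sides by inpainting from about half of the clean pixels. Sharing the weight corresponds to taking the infimal convolution of the regularizers. For incoherent random tensors, this comparison gives the exact rank threshold for sharing a weight among nuclear norm models.

The results have several limitations. Firstly, the upper bounds use the clean image. They show that the lower bounds have the right threshold when nothing restricts what the network knows, but they do not give a practical denoiser. Secondly, Assumption 2.2 excludes stripes and salt-and-pepper noise. Thirdly, we prove that the error floor in Theorem 3.3(ii) is positive, but do not compute its value.

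## Appendix A. Proofs for Section 2

Put $\Lambda=L\sqrt M$. For a weight $W$ with errors $e=e(W)$, the optimality condition for (1.1) is
$$
G_t:=W^2\odot(N-e_t)\in\partial R_t(X+e_t),\qquad\text{so that}\qquad\|G_t\|\le\Lambda. \tag{A.1}
$$
We write $N-e$ for the tuple $(N-e_t)_t$.

**Proof of Lemma 2.4.** (i) Let $d$ be feasible for $\Gamma_a$, and put $H_t=(W^2-a)\odot(N-e_t)$. Then $\|H_t\|\le\Lambda$ and $G_t=aN-ae_t+H_t$. By (A.1),
$$
R_t(X+d_t)\ge R_t(X+e_t)+\langle G_t,d_t-e_t\rangle\ge R_t(X)+\langle G_t,d_t\rangle-2\Lambda\|e_t\|.
$$
Averaging over $t$ and using $\|d\|\le\|N\|$, we get
$$
f_a(d)\le(2\Lambda+a\|N\|)\|e\|-\frac1T\sum_t\langle H_t,d_t\rangle. \tag{A.2}
$$

Fix a pixel $i$. Put $u=|e|(i)$, $v=|N-e|(i)$ and $z=\frac1T\sum_t(N(i)-e_t(i))\,d_t(i)$. Since $N(i)\bar d(i)\ge0$, the Cauchy–Schwarz inequality gives $-z\le|N(i)|u$. Applied directly, it also gives $-z\le|N(i)|v$. As $|N(i)|\le u+v$,
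$$
-z\le(u+v)\min\{u,v\}\le2uv.
$$
Multiply by $W(i)^2-a\ge0$ and sum over $i$. This yields
$$
-\frac1T\sum_t\langle H_t,d_t\rangle\le2\sum_i|e|(i)\,|H|(i)\le2\Lambda\|e\|.
$$
Together with (A.2), this proves (i).

(ii) Put $a=\varepsilon^2$ and $b=B_w^2$. For $w\in[a,b]^M$, define
$$
q_i(d)=N(i)\bar d(i)-\tfrac12|d|(i)^2=\tfrac12\big(N(i)^2-|N-d|(i)^2\big),\qquad \Psi(w,d)=\sum_iw(i)q_i(d)-\Phi(d).
$$
The function $\Psi$ is affine in $w$ and $a$-strongly concave in $d$. For $w=W^2$, its maximizer in $d$ is $e(W)$, which lies in a fixed ball by (A.1). The minimax theorem therefore gives a saddle point $(w,e)$ with $e=e(\sqrt w)$. Since $\Psi(w,0)=0$, strong concavity gives
$$
\tfrac a2\|e\|^2\le\Psi(w,e).
$$
Since $w$ minimizes $\Psi(\cdot,e)$, we have $w(i)=a$ where $q_i(e)>0$, and $w(i)=b$ where $q_i(e)<0$.

Let $e'$ agree with $e$ at the pixels where $q_i(e)\ge0$, and vanish elsewhere. If $q_i(e)<0$, then $|N(i)|<|N-e|(i)=|G|(i)/b$, so $|e|(i)\le2|G|(i)/b$. Hence $\|e-e'\|\le2\Lambda/b$. If $q_i(e)\ge0$, then
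$$
|e|(i)^2\le2N(i)\bar e(i)\le2|N(i)|\,|e|(i).
$$
Hence $e'/2$ is feasible for $\Gamma_a$.

The form of $w$ gives $\sum_iw(i)q_i(e)\le a\langle N,\bar e'\rangle$. Since $f_a$ is concave and $f_a(0)=0$,
$$
\tfrac a2\|e\|^2\le f_a(e')+\Lambda\|e-e'\|\le2f_a(e'/2)+\frac{2\Lambda^2}b\le2\Gamma_a+\frac{2\Lambda^2}b .\qquad\square
$$

**Proof of Lemma 2.5.** First let $m=1$. We may assume that $C\neq\emptyset$ and, by symmetry, that a maximizer $z^*$ of $f$ satisfies $l_1(z^*)\ge0$. The maximum over $\{l_1\ge0\}$ is then the unconstrained maximum. If $l_1(z)\le0$, the segment from $z$ to $z^*$ contains a point where $l_1=0$ and $f\ge f(z)$. So the maxima over $\{l_1\le0\}$ and $\{l_1=0\}$ agree.

For general $m$, replace the constraints one at a time, conditioning on the other constraints and including them in $C$. $\square$

**Proof of Lemma 2.6.** 1) Let $N'=S'\odot|N|$, where $S'$ is an independent copy of $S$. Every $d$ feasible for $\Gamma_a$ has $\langle N,\bar d\rangle\ge\langle N',\bar d\rangle$. Thus
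$$
\Gamma_a\ge\max\{a\langle N',\bar d\rangle-\Phi(d):\ d\text{ admissible},\ S\odot\bar d\ge0\}.
$$
Condition on $(X,N')$ and apply Lemma 2.5. Since $(X,N')$ has the law of $(X,N)$, the right side has mean $M\mathbf J_a(1/2)$.

2) Let $\Theta$ be an independent random set that contains each pixel independently with probability $1-2p$. Put $a'=a/(1-2p)$, and let $N_\Theta$ equal $N$ on $\Theta$ and zero elsewhere. Then $\mathbb E_\Theta[a'N_\Theta]=aN$. Moving this expectation outside the maximum and dropping the sign constraints on $\Theta$ gives
$$
\Gamma_a\le\mathbb E_\Theta\max\{a'\langle N_\Theta,\bar d\rangle-\Phi(d):\ d\text{ admissible},\ S(i)\bar d(i)\ge0\ \ \forall i\notin\Theta\}.
$$
The objective no longer involves the signs outside $\Theta$. We apply Lemma 2.5 to those signs and obtain
$$
\mathbb E\,\Gamma_a\le\mathbb E\max\{a'\langle N_\Theta,\bar d\rangle-\Phi(d):\ d\text{ admissible},\ \bar d=0\text{ on }\Omega\}.
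$$
Here $\Omega$ is a uniform subset of the complement of $\Theta$, and $(\Theta,\Omega)$ is independent of $(X,N)$. In particular, $\Omega$ has the law of $\Omega_p$.

The last maximum is convex in the vector $N_\Theta$, and $N_\Theta=\mathbb E[N\mid X,|N|,\Theta,\Omega,N_\Theta]$. By Jensen's inequality, its mean is at most $M\mathbf J_{a'}(p)$. $\square$

**Proof of Theorem 2.7.** Apply Lemma 2.4(i) to an optimal weight and take expectations. The Cauchy–Schwarz inequality gives $\mathbb E\Gamma_a\le M(4L+a\sigma)\sqrt{\mathbf R^*}$. Lemma 2.4(ii) gives $\mathbf R^*\le4\varepsilon^{-2}(\mathbb E\Gamma_{\varepsilon^2}/M+L^2/B_w^2)$. Both claims now follow from Lemma 2.6. $\square$

**Proof of Proposition 2.9.** Condition on $X$, and let $C=\bigcap_t\partial R_t(X)$, a compact convex set. Event (a) says that $W^2\odot N\in C$ for some $W\ge0$. Equivalently, $C$ meets the closed orthant with signs $S$.

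The orthogonal complement of $\{d:\bar d=0\text{ on }\Omega\}$ consists of the tuples $(G,\dots,G)$ with $G$ supported on $\Omega$. So event (b) says that some $G\in C$ vanishes outside $\Omega_{1/2}$. The complement of $\Omega_{1/2}$ is also uniform, and Lemma 2.5 with $f=0$ completes the proof. $\square$

## Appendix B. Proofs for Section 3

### B.1. Products with a random mask

We need a form of asymptotic freeness between a random mask and incoherent projections. Closely related results are due to Anderson and Farrell [1] and Kunisky [12], and the argument resembles the graph sum bounds of Mingo and Speicher [15]. We prove the version used here.

**Lemma B.1.** *Let $D$ be diagonal with i.i.d. bounded centered entries. Let $A_1,\dots,A_{l-1}$ be deterministic symmetric matrices with $\|A_j\|_{op}\le1$ and $\|A_j\|_{\max}\le\delta$. Then*
$$
\|\mathbb E[DA_1D\cdots A_{l-1}D]\|_{op}\le C\delta,
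$$
*where $C$ depends only on $l$ and the law of the entries.*

**Proof.** Fix unit vectors $x,y$. By the moment–cumulant formula, $x^\top\mathbb E[DA_1\cdots D]y$ is a linear combination, with fixed coefficients, of sums
$$
\sum x(i_1)A_1(i_1,i_2)\cdots A_{l-1}(i_{l-1},i_l)\,y(i_l).
$$
Each sum runs over the indices that are constant on the blocks of a partition of $\{1,\dots,l\}$ without singletons. We bound each sum by $\delta$.

Let $j+1$ be the first position that shares a block with an earlier position $j'$. The positions $1,\dots,j$ lie in distinct blocks, and each of these blocks contains a position after $j$. The sum has the form
$$
\sum_{i_1,\dots,i_j}u(i_1,\dots,i_j)\,A_j(i_j,i_{j'})\,\psi(i_1,\dots,i_j),
$$
where $u=x(i_1)A_1(i_1,i_2)\cdots A_{j-1}(i_{j-1},i_j)$. Since all rows have norm at most one, $\sum u^2\le1$.

To bound $\psi$, consider the blocks disjoint from $\{1,\dots,j\}$. Write each equality $i_r=i_{r'}$ in such a block as $\mathbb E[s(i_r)s(i_{r'})]$, with a fresh uniform sign vector $s$. Then $\psi$ is the expectation of one coordinate of
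$$
\Delta_{j+1}A_{j+1}\Delta_{j+2}\cdots A_{l-1}\Delta_l\,y .
$$
Here $\Delta_r$ is the projection on coordinate $i_c$ if $r$ is in the block of some $c\le j$, and is a diagonal sign matrix otherwise.

Sum the squared norm of this vector over $i_1,\dots,i_j$. Each $i_c$ occurs in some projection, so letting all the projections vary independently only adds nonnegative terms. Summing from left to right by Pythagoras' theorem gives at most $\|y\|^2=1$. Thus $\sum\psi^2\le1$, and the Cauchy–Schwarz inequality finishes the proof. $\square$

From now on Assumption 3.1 holds, and $P_t$ also denotes its action along mode $t$. Let $B$ be the coordinate projection on $\Omega=\Omega_p$, with $0<p<1$. Put
$$
Q=\prod_{t\le T}(I-P_t),\quad P=I-Q,\quad D=\frac Bp-I,\quad K=I-\frac Q\omega,\quad \alpha=\frac{1-p}p,\quad\beta=\frac{1-\omega}\omega .
$$
Then $Q\Pi=0$, $PK=P$, $QK=-\beta Q$, and
$$
D^2=\alpha I+(\alpha-1)D,\qquad K^2=\beta I+(1-\beta)K. \tag{B.1}
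$$
Define
$$
V_0=I,\quad V_{2j+1}=DV_{2j},\quad V_{2j+2}=-KV_{2j+1},\qquad v_{2j}=(\alpha\beta)^j,\quad v_{2j+1}=\alpha(\alpha\beta)^j .
$$
For matrices, $o(1)$ refers to the operator norm.

**Lemma B.2.** *(i) For each fixed noncommutative polynomial $F$ in $D,\Pi,Q$, there is a fixed linear combination $F_0$ of $I,\Pi,Q$ with $\mathbb EF=F_0+o(1)$.*

*(ii) $\mathbb E[V_j^\top V_l]=\mathbf 1_{j=l}\,v_jI+o(1)$.*

**Proof.** The span of $I,\Pi,Q$ is an algebra. Call a fixed linear combination of $\Pi-\theta I$ and $Q-\omega I$ *centered*. The largest absolute entry of a centered matrix tends to zero. Call a product *reduced* if its factors alternate between $D$ and centered matrices. By Lemma B.1, a reduced product that contains $D$ has expectation $o(1)$.

By induction on the degree, every polynomial is a linear combination of $I$ and reduced products. This proves (i).

For (ii), the case $j=l=0$ is clear. If exactly one index is zero, or if the parities differ, then $V_j^\top V_l$ is, up to sign, a reduced product containing $D$. In the remaining cases, (B.1) writes it as $\alpha V_{j-1}^\top V_{l-1}$ (odd indices) or $\beta V_{j-1}^\top V_{l-1}$ (even indices), plus a multiple of such a product. Induction gives (ii). $\square$

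For random images, write $\langle U,U'\rangle_E=\mathbb E\langle U,U'\rangle/M$, with norm $\|\cdot\|_E$. Then $\|X\|_E\to1$. If $U$ is independent of $\Omega$ and $\|U\|_E$ is bounded, Lemma B.2 gives
$$
\langle V_jU,V_lU\rangle_E=\mathbf 1_{j=l}\,v_j\|U\|_E^2+o(1). \tag{B.2}
$$

Let $R_t^\circ$ be (3.1) with $\tau_t=\rho_t^{-1/2}$, and let $r_t=\operatorname{rank}P_t=(\rho_t+o(1))n_t$. We also have
$$
\mathbb E R_t^\circ(X)/M\to1. \tag{B.3}
$$
Indeed, the upper estimate follows from $\|X_{(t)}\|_*\le\sqrt{r_t}\|X\|$. For the lower estimate, $\sqrt\theta X_{(t)}$ has the nonzero singular values of a standard Gaussian $r_t\times m'$ matrix with $m'=(\theta/\rho_t+o(1))m_t$. Its smallest singular value has mean at least $\sqrt{m'}-\sqrt{r_t}$ [5, Theorem II.13], and $r_t=o(m')$.

### B.2. Proof of Lemma 3.2(i)

We build an approximate subgradient common to all models. Centered Neumann series of this kind were used for matrix completion by Candès and Tao [4].

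1) *Construction.* Since $p>p_c>1-\omega$, we have $\alpha\beta<1$ and
$$
v:=\sum_{j\ge0}v_j=\frac{\omega}{p+\omega-1}<\frac1\rho .
$$
Fix $0<a\le1/\nu$ with $v(1+a^2\nu^2)<1/\rho$. For an integer $q\ge1$, put $\delta=(\alpha\beta)^{q/2}$ and
$$
A=\sum_{j<2q}V_j=(I+D)\sum_{j<q}(-KD)^j,\qquad G=aN+A(X-aN),\qquad H=X+QG .
$$
As $I+D=B/p$, we have $G=aN$ outside $\Omega$. Since $P(I+D)=P(I+KD)$, the series telescopes to $PA=P-PV_{2q}$. Hence $G-H=-PV_{2q}(X-aN)$, and (B.2) gives
$$
\|G-H\|_E\le2\delta+o(1). \tag{B.4}
$$

2) *Covariance of $H$.* Write $H=F_1g+F_2N$, where $F_1=\theta^{-1/2}(I+QA)\Pi$ and $F_2=aQ(I-A)$. Then
$$
\mathbb E[HH^\top\mid\Omega]\preceq\Sigma:=F_1F_1^\top+\nu^2F_2F_2^\top .
$$
We have $P\Sigma P=\Pi/\theta$. Lemma B.2(i) therefore gives $\mathbb E\Sigma=\Pi/\theta+c'Q+o(1)$ for a constant $c'$. Taking the trace on the range of $Q$, we obtain
$$
c'\omega=\lim\Big(\|AX\|_E^2-\|PAX\|_E^2+\frac{a^2\nu^2}M\,\mathbb E\|Q(I-A)\|^2\Big)\le v-(1-\delta)^2+a^2\nu^2v,
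$$
where we used Lemma B.2(ii). For all large $q$, it follows that $c'\omega\le1/\rho-1\le(1-\rho_t)/\rho_t$ for each $t\le T$.

3) *Singular values of the unfoldings.* Let $\mathcal T_t$ be the linear map with $\mathcal T_t(UU'^\top)=U_{(t)}U'^\top_{(t)}/m_t$. It averages $m_t$ principal submatrices, so it preserves the semidefinite order and does not increase the operator norm. Its definition also gives $\|\mathcal T_t(F)\|\le\|F\|_*/m_t$. By step 2,
$$
\mathcal T_t(\mathbb E\Sigma)=\frac{P_t}{\rho_t}+\frac{c'\omega}{1-\rho_t}(I-P_t)+o(1)\preceq\Big(\frac1{\rho_t}+o(1)\Big)I .
$$

Let $C_t=H_{(t)}H_{(t)}^\top/m_t$. Given $\Omega$, each entry of $m_tC_t$ is a quadratic form in $(g,N)$ whose matrix has rank at most $m_t$ and bounded operator norm. The variables are independent and centered with bounded fourth moments, so this form has variance $O(m_t)$. Thus
$$
\mathbb E\|C_t-\mathbb E[C_t\mid\Omega]\|^2=O(n_t^2/m_t)=o(n_t).
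$$

Changing one pixel of the mask changes $\Sigma$ by a matrix of bounded rank and norm. It therefore changes $\mathcal T_t(\Sigma)$ by $O(1/m_t)$ in Frobenius norm. The Efron–Stein inequality [3, Theorem 3.1], summed over the entries, gives
$$
\mathbb E\|\mathcal T_t(\Sigma)-\mathcal T_t(\mathbb E\Sigma)\|^2=O(M/m_t^2)=o(n_t).
$$
Since $\mathbb E[C_t\mid\Omega]\preceq\mathcal T_t(\Sigma)$, we conclude that $C_t\preceq I/\rho_t+\Delta$ for a symmetric $\Delta$ with $\mathbb E\|\Delta\|^2=o(n_t)$.

Let $G_t$ be obtained by capping the singular values of $H_{(t)}$ at $\sqrt{m_t/\rho_t}$. If $\lambda_j$ are the eigenvalues of $C_t$, Weyl's monotonicity theorem gives
$$
\|H-G_t\|^2=m_t\sum_j\big(\sqrt{\lambda_j}-\rho_t^{-1/2}\big)_+^2\le m_t\sum_j\big(\lambda_j-\rho_t^{-1}\big)_+^2\le m_t\|\Delta\|^2 .
$$
With (B.4), this shows that $\|G-G_t\|_E\le2\delta+o(1)$.

4) *The gap.* By duality of the nuclear and operator norms, $R_t^\circ(Z)\ge\langle G_t,Z\rangle$ for all $Z$. If $d$ is admissible and $\bar d=0$ on $\Omega$, then $a\langle N,\bar d\rangle=\langle G,\bar d\rangle$. Hence
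$$
f_a(d)\le\frac1T\sum_t\big[\langle G-G_t,X+d_t\rangle+R_t^\circ(X)-\langle G,X\rangle\big].
$$
Now use $\|d\|\le\|N\|$, $\langle H,X\rangle=\|X\|^2$, (B.3) and (B.4). They give $\limsup\mathbf J_a(p)\le2\delta(2+\nu)$. The number $a$ does not depend on $q$, so we may let $q\to\infty$. $\square$

### B.3. Proof of Lemma 3.2(ii)

Here $p=1/2$, so $\alpha=1$ and $I-D=2(I-B)$. Order the modes so that $\rho_1=\rho$, and put $\kappa=\sqrt{(1-\rho)/\rho}$. The hypothesis $(1-\rho)\omega<1/2$ gives
$$
\kappa^2(2\omega-1)_+<1. \tag{B.5}
$$

1) *A direction outside the mask.* For $0<\gamma<\min\{1,1/\beta\}$ and $q\ge2$, let
$$
U=(I-D)\sum_{j<q}\gamma^jV_{2j}X=\sum_{j<q}\gamma^j(V_{2j}-V_{2j+1})X .
$$
Then $U=0$ on $\Omega$, and $\langle X,U\rangle_E\to1$ by (B.2). Since $QX=0$ and $QV_{2j}=\beta QV_{2j-1}$ for $j\ge1$,
$$
QU=(\beta\gamma-1)\sum_{j\le q-2}\gamma^jQV_{2j+1}X-\gamma^{q-1}QV_{2q-1}X .
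$$
Moreover, $QV_{2j+1}=\omega(V_{2j+1}+V_{2j+2})$. By (B.2), the images $QV_{2j+1}X$ are asymptotically orthogonal, with squared norms tending to $\omega\beta^j$. Therefore
$$
\lim\|QU\|_E^2\le\frac{\omega(1-\beta\gamma)^2}{1-\beta\gamma^2}+\omega(\beta\gamma^2)^{q-1}\le\omega(1-\beta\gamma)+\omega(\beta\gamma^2)^{q-1}.
$$
As $\gamma$ increases to $\min\{1,1/\beta\}$, the term $\omega(1-\beta\gamma)$ tends to $(2\omega-1)_+$. By (B.5), we can fix $\gamma$, then $q$, and $c_0>0$, such that for all large $M$,
$$
\langle X,U\rangle_E-\kappa\|QU\|_E\ge c_0 .
$$

2) *Splitting among the models.* Put
$$
U_1=(P_1+Q)U,\qquad U_t=P_t\prod_{s<t}(I-P_s)\,U\quad(2\le t\le T).
$$
Then $\sum_tU_t=U$, $(I-P_1)U_1=QU$, and $(I-P_t)U_t=0$ for $t\ge2$. The bounded numbers
$$
b_t=\langle X,U_t\rangle_E-\kappa\|(I-P_t)U_t\|_E
$$
therefore have mean $\bar b\ge c_0/T$. Let $z_t=-U_t+(b_t-\bar b)X$. Then $\bar z=-U/T$ vanishes on $\Omega$, and for every $t$,
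$$
\langle X,z_t\rangle_E+\kappa\|(I-P_t)z_t\|_E=-\bar b+o(1).
$$

Fix $0<\eta\le1$. Split $X+\eta z_t$ by $P_t$ and $I-P_t$. Bound the nuclear norm of each part by the square root of its rank times its Frobenius norm. The second part vanishes unless $t=1$, so
$$
\frac{\mathbb ER_t^\circ(X+\eta z_t)}M\le\|X+\eta z_t\|_E+\eta\kappa\|(I-P_t)z_t\|_E+o(1)\le1-\frac{c_0}T\eta+C\eta^2+o(1).
$$
The last step uses $x\le(1+x^2)/2$.

3) *Truncation.* Let $d$ equal $\eta z$ at the pixels where $\eta|z|(i)\le|N(i)|$, and zero elsewhere. This tuple is admissible, and $\bar d=0$ on $\Omega$.

Given $\Omega$, the variables $z_t(i)$ are Gaussian with bounded variances and are independent of $N$. The density bound on the noise gives
$$
\|d_t-\eta z_t\|_E^2\le\max_i\ \eta^2\,\mathbb E\big[z_t(i)^2\cdot2\nu\eta|z|(i)\big]\le C\eta^3 .
$$
By the Lipschitz property and (B.3),
$$
\mathbb E\big[R_t^\circ(X+d_t)-R_t^\circ(X)\big]/M\le-c_0\eta/T+C\eta^{3/2}+o(1).
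$$
For a small fixed $\eta$ and all large $M$, this is at most $-c_1<0$ for every $t$. The tuple $d$ does not depend on the $\tau_t$, and $R_t=\tau_t\sqrt{\rho_t}R_t^\circ$. Thus $\mathbf J_0(1/2)\ge\frac{c_1}T\sum_t\tau_t\sqrt{\rho_t}\ge c\max_t\tau_t$. $\square$

### B.4. Proofs of the theorems

**Proof of Theorem 3.3.** For (i), choose $p\in(p_c,1/2)$ and take $a$ from Lemma 3.2(i). The upper bound in (2.1), with $\varepsilon^2=(1-2p)a$, gives the claim with $C=4L^2/\varepsilon^2$. For (ii), combine Lemma 3.2(ii) with the lower bound in (2.1), using $a=0$ and $L=\max_t\tau_t$. $\square$

**Proof of Theorem 3.4.** Let $X^\circ$ satisfy Assumption 3.1 with $\rho_1=\rho_2=1/4$, $\rho_3=1$ and $\nu=1$. The two regularizers are $R_1^\circ$ and $R_2^\circ$, and $L=2$. Each model alone has $p_c=7/16$, while the pair has $p_c=37/64$. Fix $p\in(7/16,1/2)$. The proof of Lemma 3.2(i) gives the same $a\le1$ for both single models. Put $\varepsilon^2=(1-2p)a$.

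Let $X$ be $X^\circ$ with its elements clipped to $[-B_d+1,B_d-1]$. The elements of $X^\circ$ are Gaussian with bounded variances. Hence $\|X-X^\circ\|_E\to0$ as $B_d\to\infty$, uniformly in $n$. By Assumption 2.1, clipping changes each inpainting gap by at most $2L\|X-X^\circ\|_E$.

Let $\mathbf R_1^*(X)$, $\mathbf R_2^*(X)$ and $\mathbf R_{12}^*(X)$ be the oracle risks, conditional on $X$, of the single models and of the pair. Theorem 2.7 and Lemma 3.2 give an absolute constant $c>0$ with the following property. For sufficiently large $B_d$ and $B_w\ge1$, depending on $\eta$, and all large $n$,
$$
\mathbb E\,\mathbf R_{12}^*(X)\ge2c,\qquad \mathbb E\big[\mathbf R_1^*(X)+\mathbf R_2^*(X)\big]<c\eta/9 .
$$
For $W\equiv1$, (A.1) gives $\|e_t\|\le3\sqrt M$, so $\mathbf R_{12}^*(X)\le9$. Therefore $\mathbf R_{12}^*(X)\ge c$ with probability at least $c/9$. By Markov's inequality, $\mathbf R_1^*(X)+\mathbf R_2^*(X)>\eta$ with probability less than $c/9$.

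Fix an image for which the first event holds and the second fails. For a fixed image, the oracle risks are attained by measurable weight functions [16, Theorem 14.37], which proves (i). Every $h$ satisfies $\mathbf R_{tr}(h)+\mathbf R_{te}(h)\ge2\mathbf R_{12}^*(X)$, which proves (ii). The last claim follows by applying (ii) to $\hat h$ and subtracting the two infima, each at most $\eta$. $\square$
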